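\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf A Stackelberg Game Whose Robust Leader\\ Must Remember a Whole Brownian Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
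\maketitle

\begin{abstract}
We construct a Markovian Stackelberg game with drift controls, two followers, a two dimensional state and bounded Lipschitz coefficients, in which the robust leader's problem of Li-Zhang-Zhu can be solved explicitly. The optimal control is unique in the last period, and it determines the entire path of a Brownian motion over the preceding period. No finite dimensional state with a locally H\"older feedback attains the value. A leader who carries only the current state and $M$ bits into the last period loses an amount of exact order $M^{-5}$. For general drift control games with bounded, uniformly continuous coefficients, we bound the memory needed at any given date when an error $\e$ is allowed in the utility and in the equilibrium tolerance. It is $O(\log\frac1\e)$ bits for an optimistic leader and for a robust leader with one follower, and at most a power of $\frac1\e$ for a robust leader with several followers. In our example a power is necessary.
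\end{abstract}

\noindent{\bf Keywords.} Stackelberg games, robust leader, promised utility, memory, conditional laws, small ball estimates

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A65, 91A15, 93E20, 60H10

\section{Introduction}

A leader, Player $0$, commits to a control $\al^0$, after which $n$ followers play a Nash game in their controls $\al=(\al^1,\dots,\al^n)$. Let $J_i(\al^0,\al)$ be the utility of Player $i$ and, for $i\ge1$, let $\bar J_i(\al^0,\al)$ be its supremum over $\al^i$. For $\e\ge0$, the $\e$-equilibria form the set
\[
\cE_\e(\al^0):=\big\{\al:\ J_i(\al^0,\al)\ge \bar J_i(\al^0,\al)-\e,\ i=1,\dots,n\big\}.
\]
An optimistic leader gets to pick the equilibrium. Li-Zhang-Zhu \cite{LZZ} study, in a diffusion model, a robust leader who prepares for the worst one. Her value is
\begin{equation}\label{V0}
V_0:=\lim_{\e\downarrow0}V_\e,\qquad V_\e:=\sup_{\al^0}v_\e(\al^0),\qquad v_\e(\al^0):=\inf_{\al\in\cE_\e(\al^0)}J_0(\al^0,\al).
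\end{equation}
To assess an individual control, we set
\begin{equation}\label{v}
v(\al^0):=\lim_{\e\downarrow0}v_\e(\al^0)\ \le\ \underline v(\al^0):=\inf_{\al\in\cE_0(\al^0)}J_0(\al^0,\al).
\end{equation}
The limits are increasing, so $V_0=\sup_{\al^0}v(\al^0)$. We call $\al^0$ optimal if $v(\al^0)=V_0$.

An optimistic leader can summarize the past by the current state and the followers' promised utilities. This principle goes back to Spear-Srivastava \cite{SS} and Abreu-Pearce-Stacchetti \cite{APS}. It underlies continuous time contract theory, see Sannikov \cite{San}, Cvitani\'c-Possama\"i-Touzi \cite{CPT} and Elie-Possama\"i \cite{EP}. Accordingly, \cite[Remark 3.1]{LZZ} reduces the penalized optimistic problem to a finite dimensional HJB equation. For \eqref{V0}, the same authors are led, heuristically, to an equation on a space of probability measures. One may hope to improve on this by a better choice of finitely many state variables, from which the leader would read off her control.

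Our main purpose is to show that this is impossible in general. We construct a game on $[0,3]$ with two followers, a two dimensional state $X=(W,S)$, compact convex action sets and bounded Lipschitz Markovian coefficients. The factor $S$ is an uncontrolled Brownian motion, and the coefficients do not depend on $X$ after time $2$. Nevertheless:
\begin{itemize}
\item An optimal control exists and is unique on $[2,3]$. Its values there determine the whole path of $S$ on $[1,2]$ (Theorems \ref{thm-solution} and \ref{thm-recall}).
\item No control is optimal if, after time $2$, it depends on the past only through $X_2$ and finitely many real statistics, and is locally H\"older continuous in the latter (Theorem \ref{thm-finite}).
\item If the leader retains only $X_2$ and $M$ bits at time $2$, her least possible loss lies between $cM^{-5}$ and $CM^{-5}$ (Theorem \ref{thm-bits}).
\end{itemize}
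All three statements also hold with exact equilibria, that is, with $\underline v$ in place of $v$.

Our second purpose is to locate the source of the difficulty. Consider any game with drift controls and bounded, uniformly continuous coefficients. Allow an error $\e$ both in the leader's utility and in the followers' tolerance. Theorem \ref{thm-upper} and Corollary \ref{cor} give the following bounds on the number of bits to be retained at a given date.
\begin{center}
\begin{tabular}{ll}
optimistic leader, $n$ followers: & at most $C\log(1/\e)$;\\
robust leader, one follower: & at most $C\log(1/\e)$;\\
robust leader, $n$ followers: & at most $C\e^{-(2n+1)}$;\\
robust leader in our example ($n=2$, date $2$): & at least $c\,\e^{-1/10}$.
\end{tabular}
\end{center}
So polynomial memory is the worst case, and it takes both robustness and several followers.

The mechanism is as follows. The worst equilibrium is driven by a martingale $P$, the Lagrange multiplier of one follower's promised utility. The use of such multipliers as state variables is due to Marcet-Marimon \cite{MM}. In our game, flipping the signs of the increments of $W$ turns this equilibrium into other equilibria, and rapid flipping hides $P$ from the leader. She must therefore respond to the conditional law of $P$ given $S$, although all players observe the same process $X$. We choose the volatility of $P$ so that a moving barrier freezes this law progressively, which leaves a record of $S$ in its density. The conclusion resembles the nonexistence of finite dimensional filters in Hazewinkel-Marcus-Sussmann \cite{HMS}, but the proof is different. We pass from a small ball estimate to a quantization bound, as Dereich-Fehringer-Matoussi-Scheutzow \cite{DFMS} do for Gaussian measures.

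We end with a comparison with the closest work. The explicit game in \cite[Example 7.3]{LZZ} has no drift control, and a constant action is optimal for its leader. Guo-Hu-Zhang \cite{GHZ} study the sensitivity of a robust leader's value in discrete time. Feinstein-Rudloff-Zhang \cite{FRZ} and Qiao-Zhang \cite{QZ} find that the set value of a Markovian Nash game requires path dependent equilibria, which is compatible with a finite dimensional enlargement of the state. In finite models, Coniglio-Gatti-Marchesi \cite{CGM} prove NP-hardness for a static pessimistic leader with several followers, and Dibangoye-Le Marre-Sankur-Schwarzentruber \cite{DLSS} use set valued states for dynamic programming. For games on graphs, a leader's need for memory appears in Gupta-Schewe-Wojtczak \cite{GSW}, Filiot-Gentilini-Raskin \cite{FGR} and Bruy\`ere-Raskin-Tamines \cite{BRT}. Those results concern finite automata and do not rule out real valued state variables. We know of no earlier result that does so for a robust leader, or that gives a polynomial lower bound on her bits of memory in one fixed diffusion game.

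Section \ref{sect-game} presents the model and the example, and Section \ref{sect-solution} solves the example. Section \ref{sect-memory} determines how much its leader has to remember. Section \ref{sect-upper} proves the general upper bounds.

\section{A continuous time game with two followers}\label{sect-game}

We use the weak formulation of \cite[Section 2]{LZZ}.\footnote{The model is written there in scalar notation, with the comment that it extends to several dimensions. Our example uses this extension.} Let $X$ be the canonical process on $C([0,T];\R^d)$, $\PP$ the Wiener measure and $\FF=(\cF_t)$ the augmented filtration. Player $i$ has a Borel action set $A_i$ in a Euclidean space, and $\cA_i$ denotes the $A_i$-valued progressively measurable processes. For $\hat\al=(\al^0,\al)$, let $\PP^{\hat\al}$ be the Girsanov measure under which $X-\int_0^\cdot b(t,X_t,\hat\al_t)dt$ is a Brownian motion, and set
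\[
J_i(\hat\al):=\E^{\hat\al}\Big[g_i(X_T)+\int_0^Tf_i(t,X_t,\hat\al_t)dt\Big],\qquad i=0,\dots,n.
\]
We adopt the hypotheses of \cite[Theorem 2.4]{LZZ}.

\begin{assum}\label{assum}
Each of $b,f_i,g_i$ is bounded and uniformly continuous, and $\cE_\e(\al^0)\ne\emptyset$ for all $\al^0\in\cA_0$ and $\e>0$.
\end{assum}

\begin{defn}
For $\tau\in(0,T)$ and an integer $M\ge1$, we write $\al^0\in\cA_0^{\tau,M}$ if $\al^0\in\cA_0$ and there is an $\cF_\tau$-measurable $\zeta$, with at most $2^M$ values, such that $(\al^0_t)_{t\ge\tau}$ is progressively measurable for the filtration $\sigma(\zeta,\,X_s:\tau\le s\le t)$.
\end{defn}

Thus the clock and the current state are free, and $\zeta$ may be any function of the past. Only the information carried across the date $\tau$ is counted.

\begin{eg}\label{eg}
Let $T=3$, $d=n=2$, $X=(W,S)$, $x=(w,s)$, and $g_i\equiv0$. Introduce
\[
\begin{gathered}
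\kappa(t):=\sqrt3\,(1-t)^+,\qquad \rho(t):=(t-1)^+(2-t)^+,\qquad \gamma(t,s):=\rho(t)\sqrt{2+\tanh s},\\
\chi(t):=4(t-2)^+,\qquad k(t):=\int_0^t\chi(r)dr .
\end{gathered}
\]
The leader chooses $a_0\in[0,3]$. Follower $i$ chooses $a_i=(e_i,m_i)\in[-R,R]\times[0,1]$, where $R$ is the absolute constant of Lemma \ref{lem-Z}. The coefficients are
\begin{equation}\label{coef}
\begin{aligned}
b&:=(e_1-e_2,\ 0),\\
f_1&:=\tfrac12(e_2^2-e_1^2)-|m_1-m_2|+m_2\big(\gamma|e_2|+\chi\big),\\
f_2&:=-|e_1-e_2|^2-|m_1-m_2|,\\
f_0&:=-(\kappa-t\,m_2\gamma)|e_2|+\chi\big[m_2a_0-\tfrac12(a_0-k)^2\big].
\end{aligned}
\end{equation}
\end{eg}

The weights $\kappa,\gamma,\chi$ act in three successive periods, and $\int_0^1\kappa^2dt=1$, $k(2)=0$, $k(3)=2$. The coefficients are bounded and Lipschitz continuous. The pair $\al^1=\al^2\equiv(0,0)$ is always an equilibrium, so Assumption \ref{assum} holds. The followers want to agree on $m$, and the freedom in their common choice produces many equilibria. Note that $a_0$ enters only $f_0$. The difficulty therefore arises already for a leader who cannot influence the set of equilibria.

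Until the end of Section \ref{sect-memory} we work in Example \ref{eg}. The letters $c,C$ denote positive deterministic constants, which may change from line to line. We write $\gamma_t:=\gamma(t,S_t)$, extended by zero to $t\in\R$. The symbol $\E^S$ denotes expectation in $W$ with the path of $S$ frozen. Define
\begin{equation}\label{P}
dP_t=\sigma_t(P_t)\,dW_t,\quad P_0=0,\qquad\mbox{where}\quad \sigma_t(p):=\kappa(t)+\gamma_t\,(p-t)^+,
\end{equation}
and let $F(y):=\E^S[{\bf 1}_{\{P_2\le y\}}]$ for $y\in\R$. The process $P$ is constant on $[2,3]$.

\begin{lem}\label{lem-F}
For every continuous path $S$, we have $0<F<1$ and
\begin{equation}\label{F2}
F'=r_1>0,\qquad F''(y)=r_2(y)+\gamma_y^2\,r_1(y).
\end{equation}
Here $r_1,r_2\in C^1(\R)$, $|r_j|+|r_j'|\le C$ on $\R$, and $r_1\ge c$ on $[0,3]$. The functions $F,r_1,r_2$ depend only on $S_{[1,2]}$. For $y\in[1,2]$, their restrictions to $(-\infty,y]$ depend only on $S_{[1,y]}$.
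\end{lem}

\begin{proof}
Set
\[
G_t:=\exp\Big(-\int_0^t\gamma_rdW_r+\frac12\int_0^t\gamma_r^2dr\Big),\qquad \Lambda_y:=\int_0^yG_tdt,\quad y\in\R,
\]
where $G_t=1$ for $t\le1$ and $G_t=G_2$ for $t\ge2$. Then $\Lambda$ is an increasing bijection of $\R$. We claim that $P_2=\theta:=\Lambda^{-1}(P_1)$.

If $P_1\le1$, then $P$ is constant after time $1$ and the claim holds. Suppose $P_1>1$. On $[1,2]$, the process $Q_t:=(P_1-\Lambda_t)/G_t$ satisfies $dQ_t=-dt+\gamma_tQ_tdW_t$ and $Q_1=P_1-1$, and it is positive exactly for $t<\theta$. So $t+Q_t$, stopped at $\theta\wedge2$, solves \eqref{P}. Its final value is $\theta$ if $\theta\le2$. Otherwise it is $2+(P_1-\Lambda_2)/G_2$, which again equals $\theta$.

Given $S$, the variable $P_1$ is standard normal and independent of $G$. Hence $F(y)=\E^S[\Phi(\Lambda_y)]$, where $\Phi$ is the normal distribution function. Put $r_j(y):=\E^S[\Phi^{(j)}(\Lambda_y)G_y^j]$. Since $\gamma$ is bounded, so is each $r_j$. From $dG_t=G_t(\gamma_t^2dt-\gamma_tdW_t)$ and It\^o's formula we get
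\[
F'=r_1,\qquad r_j'(y)=r_{j+1}(y)+\tfrac{j(j+1)}2\,\gamma_y^2\,r_j(y).
\]
By Doob's inequality, $G$ stays in a fixed interval $[c,C]$ with conditional probability at least $\frac12$. This gives the lower bound on $r_1$. The dependence on $S$ is visible in the formulas.
\end{proof}

Our candidate for the leader's control is given by $\al^*_t:=0$ for $t<2$ and
\begin{equation}\label{astar}
\al^*_t+F(\al^*_t)=1+k(t),\qquad t\in[2,3].
\end{equation}
It satisfies $k(t)<\al^*_t<k(t)+1$ on $[2,3]$. So it is admissible, and it increases continuously from $\al^*_2<1$ to $\al_3^*>2$. We regard the leader's controls on $[2,3]$ as random elements of $\HH:=L^2([2,3],\chi(t)dt)$, whose norm is denoted by $\|\cdot\|$.

\section{The robust leader's problem}\label{sect-solution}

Let $\cA_0^S$ be the set of $\al^0\in\cA_0$ that are progressively measurable for the filtration of $S$. For such controls define
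\[
L(\al^0):=\E\int_2^3\chi(t)\Big[(P_2-\al^0_t)^++\frac12\big(\al^0_t-k(t)\big)^2\Big]dt .
\]
The function $a\mapsto\E^S[(P_2-a)^+]+\frac12(a-k)^2$ has derivative $a+F(a)-1-k$ and bounded second derivative. By \eqref{astar},
\begin{equation}\label{Lquad}
L(\al^0)\le L(\al^*)+C\,\E\|\al^0-\al^*\|^2,\qquad \al^0\in\cA_0^S.
\end{equation}
We first show that the leader can guarantee $-L$.

\begin{prop}\label{prop-lower}
For $\al^0\in\cA_0^S$ and $0<\e\le1$, we have $v_\e(\al^0)\ge-L(\al^0)-C\sqrt\e$.
\end{prop}

\begin{proof}
Let $\al\in\cE_\e(\al^0)$, with $\al^i=(e^i,m^i)$, and abbreviate $(e,m):=(e^2,m^2)$. Under $\PP^{\hat\al}$, the pair $(W^\al,S)$ is a Brownian motion, where $W^\al:=W-\int_0^\cdot(e^1_t-e_t)dt$.

{\bf Step 1.} Player $2$ obtains $0$ by using the control $\al^1$. Therefore
\begin{equation}\label{match}
\E^{\hat\al}\int_0^3\big[|e^1_t-e_t|^2+|m^1_t-m_t|\big]dt\le\e .
\end{equation}
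For Player $1$, put $H_t(z):=\max_{a_1}[f_1(t,X_t,a_1,\al^2_t)+(e_1-e_t)z]$ and solve the Lipschitz BSDE
\[
\bar Y_t=\int_t^3H_r(\bar Z_r)dr-\int_t^3\bar Z_rdW_r-\int_t^3\bar Z'_rdS_r .
\]
By standard BSDE theory \cite{Zhang}, $\bar Y$ is the value process of his best response problem. It is bounded, $\bar Y_0=\bar J_1(\hat\al)$, and $\int_0^3(|\bar Z_t|^2+|\bar Z'_t|^2)dt$ has all moments under $\PP$, hence under $\PP^{\hat\al}$. With $f_1$ now evaluated along $\hat\al$,
\[
d\bar Y_t=-(f_1+\Delta_t)dt+\bar Z_tdW^\al_t+\bar Z_t'dS_t,\qquad \Delta_t:=H_t(\bar Z_t)-f_1-(e^1_t-e_t)\bar Z_t .
\]
Let $\pi$ be the projection onto $[-R,R]$. Strong concavity in $e_1$ gives $\Delta_t\ge\frac12|e^1_t-\pi(\bar Z_t)|^2$. The process $K_t:=\int_0^t\Delta_rdr$ satisfies $\E^{\hat\al}[K_3]=\bar J_1-J_1\le\e$ and $\E^{\hat\al}[K_3-K_t|\cF_t]\le C$. Thus
\begin{equation}\label{K}
\E^{\hat\al}[K_3^2]=2\,\E^{\hat\al}\int_0^3(K_3-K_t)\Delta_tdt\le C\e .
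\end{equation}
Using \eqref{match} as well, we obtain
\begin{equation}\label{errors}
\E^{\hat\al}\int_0^3\Big[|e_t-\pi(\bar Z_t)|^2+\big|f_1-m_t(\gamma_t|e_t|+\chi)\big|^2\Big]dt\le C\e .
\end{equation}

{\bf Step 2.} Let $\tilde W:=\int_0^\cdot{\rm sgn}(\bar Z_t)dW^\al_t$, with ${\rm sgn}(0):=1$. By L\'evy's theorem, $(\tilde W,S)$ is a Brownian motion under $\PP^{\hat\al}$. Let $\Pi$ solve \eqref{P} with $\tilde W$ in place of $W$. Then the $\PP^{\hat\al}$-law of $(\Pi,S)$ is the $\PP$-law of $(P,S)$. Since $\Pi_0=\bar Y_3=0$, It\^o's formula for $\Pi\bar Y$ gives
\[
0=\E^{\hat\al}\int_0^3\big[\sigma_t(\Pi_t)|\bar Z_t|-\Pi_t(f_1+\Delta_t)\big]dt .
\]
We have $\sigma\ge0$, $|\bar Z|\ge|e|-|e-\pi(\bar Z)|$ and $\E^{\hat\al}[\sup_t\Pi_t^2]\le C$. So \eqref{K}, \eqref{errors} and the Cauchy-Schwarz inequality yield
\[
\E^{\hat\al}\int_0^3\big[\sigma_t(\Pi_t)|e_t|-\Pi_tm_t(\gamma_t|e_t|+\chi)\big]dt\le C\sqrt\e .
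\]
Since $\sigma_t(p)\ge\kappa+m_t\gamma_t(p-t)$, it follows that
\[
\E^{\hat\al}\int_0^3(\kappa-t\,m_t\gamma_t)|e_t|dt\le\E^{\hat\al}\int_2^3\chi\, m_t\Pi_2\,dt+C\sqrt\e .
\]
By the definition of $f_0$,
\[
-J_0(\hat\al)\le\E^{\hat\al}\int_2^3\chi\Big[m_t(\Pi_2-\al^0_t)+\frac12(\al^0_t-k)^2\Big]dt+C\sqrt\e\le L(\al^0)+C\sqrt\e .
\]
The last inequality uses $0\le m\le1$ and the fact that $\al^0$ is a functional of $S$.
\end{proof}

Next we build equilibria for which these inequalities are tight. From now on,
\begin{equation}\label{m}
m_t:={\bf 1}_{\{P_t>t\}}\ \mbox{ for } t<2,\qquad m_t:={\bf 1}_{\{P_2>\al^*_t\}}\ \mbox{ for } t\ge2,
\end{equation}
and $(Y,Z,Z')$ solves the linear BSDE
\begin{equation}\label{Y}
Y_t=\int_t^3m_r\big(\gamma_rZ_r+\chi(r)\big)dr-\int_t^3Z_rdW_r-\int_t^3Z'_rdS_r .
\end{equation}
None of these objects involves $R$.

\begin{lem}\label{lem-Z}
There is an absolute constant $R>0$ such that $0\le Z\le R$, $dt\times d\PP$-a.e. Moreover,
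\begin{equation}\label{tight}
\E\int_0^3(\kappa-t\,m_t\gamma_t)Z_tdt=\E\int_2^3\chi\,m_tP_2\,dt .
\end{equation}
\end{lem}

\begin{proof}
We have $\sigma_t(P_t)=\kappa+m_t\gamma_t(P_t-t)$, so It\^o's formula for $PY$ gives \eqref{tight}. On $[2,3]$, $m$ is $\cF_2$-measurable and $\gamma=0$. Hence $Z=0$ there and, by \eqref{astar},
\[
Y_2=\int_2^3\chi\,m_tdt=\psi(P_2),\qquad \psi(p):=2\wedge\big(p+F(p)-1\big)^+ .
\]
For each path $S$, the function $\psi$ is Lipschitz continuous and $0\le\psi'\le C{\bf 1}_{[0,3]}$.

Let $\QQ$ be the Girsanov measure under which $(W^\QQ,S)$ is a Brownian motion, where $W^\QQ:=W-\int_0^\cdot m_t\gamma_tdt$. Since $\kappa\gamma=0$, on $[0,2]$ we have
\[
dY_t=Z_tdW^\QQ_t+Z_t'dS_t,\qquad dP_t=\gamma_t^2(P_t-t)^+dt+\sigma_t(P_t)dW^\QQ_t .
\]
The second equation has Lipschitz coefficients. So $P$, and then $W$, is adapted to the filtration of $(W^\QQ,S)$, which is therefore $\FF$.

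Freeze $S$. Let $D$ be the Malliavin derivative with respect to $W^\QQ$, and let $\E_t$ be the $\QQ$-expectation given $S$ and $W^\QQ_{[0,t]}$. By \cite[Theorem 2.2.1]{Nualart}, the solution of a Lipschitz SDE is Malliavin differentiable, and its derivative solves a linear SDE whose coefficients are adapted and bounded by the Lipschitz constants. In our scalar case this gives
\[
D_tP_2=\sigma_t(P_t)\Gamma_t,\qquad\mbox{with}\quad \Gamma_t>0,\quad \E_t[\Gamma_t^2]\le C.
\]
By the linear growth of the coefficients, It\^o's formula and Gronwall's lemma,
\[
\E_t\big[(1+P_2^2)^{-1}\big]\le C(1+P_t^2)^{-1}.
\]
Let $\tilde\psi$ be a mollification of $\psi$ with $0\le\tilde\psi'\le C{\bf 1}_{[-4,4]}$. Then
\[
0\le\E_t\big[D_t\tilde\psi(P_2)\big]\le C(1+|P_t|)\,\E_t\big[{\bf 1}_{\{|P_2|\le4\}}\big]^{1/2}\le R
\]
for a constant $R$ that depends neither on $S$ nor on the mollification. Let $u\ge0$ be a bounded simple $\FF$-adapted process. Apply the duality between $D$ and the It\^o integral, remove the mollification, and integrate over $S$. This gives
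\[
0\le\E^\QQ\Big[Y_2\int_0^2u_tdW_t^\QQ\Big]\le R\,\E^\QQ\int_0^2u_tdt .
\]
The middle term equals $\E^\QQ\int_0^2u_tZ_tdt$. As $u$ is arbitrary, $0\le Z\le R$.
\end{proof}

\begin{prop}\label{prop-upper}
For every $\al^0\in\cA_0$, we have $\underline v(\al^0)\le-L(\al^*)-\frac12\E\|\al^0-\al^*\|^2$.
\end{prop}

\begin{proof}
Set $\iota_N(t):=(-1)^{\lfloor Nt\rfloor}$ and $W^N:=\int_0^\cdot\iota_N(t)dW_t$. Then $(W^N,S)$ is a Brownian motion that generates $\FF$. For a functional $\xi=\xi(W,S)$, write $\xi^N:=\xi(W^N,S)$.

{\bf Step 1.} Let both followers use $(e^N,m^N)$, where $e^N:=\iota_NZ^N$, and call this pair $\al^{(N)}$. It is admissible by Lemma \ref{lem-Z}, and $|e^N|=Z^N$. The drift vanishes, and Player $2$ gets his maximal utility $0$. By \eqref{Y},
\[
dY^N_t=-m^N_t\big(\gamma_t|e_t^N|+\chi\big)dt+e^N_tdW_t+(Z')^N_tdS_t,\qquad Y^N_3=0 .
\]
Suppose Player $1$ uses $(\tilde e,\tilde m)$ instead, and let $\tilde\E$ be the resulting expectation. Then $W$ has drift $\tilde e-e^N$, and the last display shows that his utility is
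\[
Y_0-\tilde\E\int_0^3\Big[\frac12|\tilde e_t-e^N_t|^2+|\tilde m_t-m^N_t|\Big]dt .
\]
Hence $\al^{(N)}\in\cE_0(\al^0)$. By \eqref{tight},
\begin{equation}\label{JN}
-J_0(\al^0,\al^{(N)})=\E\int_2^3\chi\Big[m_tP_2-m^N_t\al^0_t+\frac12(\al^0_t-k)^2\Big]dt .
\end{equation}

{\bf Step 2.} We claim that $\xi^N\to\E^S[\xi]$ weakly in $L^2(\PP)$ for every $\xi\in L^2(\PP)$. The maps $\xi\mapsto\xi^N$ are linear isometries. So it suffices to take $\xi$ and the test variable of the form $\exp(i\int h_jdW)\phi_j(S)$, $j=1,2$, with $h_j\in L^2(0,3)$ and $\phi_j$ bounded. For these the claim follows from $\int_0^3\iota_Nh_1h_2\,dt\to0$.

For $t\ge2$ we have $\E^S[m_t]=1-F(\al^*_t)=\al^*_t-k(t)$. By the claim and dominated convergence in $t$, the right side of \eqref{JN} converges to
\[
\E\int_2^3\chi\Big[m_tP_2-(\al^*_t-k)\al^0_t+\frac12(\al^0_t-k)^2\Big]dt .
\]
For $\al^0=\al^*$ this equals $L(\al^*)$, by \eqref{m}. Completing the square, in general it equals $L(\al^*)+\frac12\E\|\al^0-\al^*\|^2$.
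\end{proof}

\begin{thm}\label{thm-solution}
In Example \ref{eg}, $V_0=v(\al^*)=\sup_{\al^0}\underline v(\al^0)=-L(\al^*)$, and $V_0-V_\e\le C\sqrt\e$ for $0<\e\le1$. Moreover,
\begin{align}
V_0-\underline v(\al^0)&\ge\tfrac12\,\E\|\al^0-\al^*\|^2\qquad\mbox{for all }\al^0\in\cA_0,\label{gap1}\\
V_0-v(\al^0)&\le C\,\E\|\al^0-\al^*\|^2\qquad\mbox{for all }\al^0\in\cA^S_0.\label{gap2}
\end{align}
In particular, every maximizer of $v$ or of $\underline v$ equals $\al^*$ on $[2,3]$, $dt\times d\PP$-a.e.
\end{thm}

\begin{proof}
Proposition \ref{prop-lower} gives $V_\e\ge-L(\al^*)-C\sqrt\e$ and $v\ge-L$ on $\cA_0^S$. Proposition \ref{prop-upper} gives $v\le\underline v\le-L(\al^*)$ on $\cA_0$. This identifies the values. Then \eqref{gap1} is Proposition \ref{prop-upper}, and \eqref{gap2} follows from \eqref{Lquad}.
\end{proof}

\section{The memory issue}\label{sect-memory}

By \eqref{astar}, the conditional law of $P_2$ is a sufficient state for the leader. Our next result says that this state does not compress the path at all.

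\begin{thm}\label{thm-recall}
In Example \ref{eg}, $\sigma(\al^*_t:2\le t\le3)=\sigma(S_t:1\le t\le2)$ up to null sets.
\end{thm}

\begin{proof}
One inclusion follows from Lemma \ref{lem-F}. For the other, the range of $\al^*$ contains $[1,2]$, so \eqref{astar} recovers $F$ on $[1,2]$ from $\al^*$. By \eqref{F2}, it also recovers
\[
U_y:=\frac{F''(y)}{\rho(y)^2F'(y)}=\tanh S_y+2+\frac{r_2(y)}{\rho(y)^2r_1(y)},\qquad 1<y<2 .
\]
The last term is continuously differentiable. So, on compact subintervals of $(1,2)$,
\[
d\langle U\rangle_y=\cosh^{-4}(S_y)\,dy,\qquad d\langle U,S^2\rangle_y=2S_y\cosh^{-2}(S_y)\,dy .
\]
Both brackets are limits in probability of sums of products of increments. The first identity recovers $S^2$ from $U$, and the second then recovers $S$.
\end{proof}

For a quantitative version, let $(F,\al^*)$ and $(\tilde F,\tilde\al^*)$ correspond to two paths of $S$. By \eqref{astar},
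\[
(F-\tilde F)(\al^*_t)=\big[\tilde\al^*_t+\tilde F(\tilde\al_t^*)\big]-\big[\al^*_t+\tilde F(\al^*_t)\big].
\]
The modulus of the right side lies between $|\al^*_t-\tilde\al^*_t|$ and $C|\al^*_t-\tilde\al^*_t|$. The substitution $y=\al_t^*$, for which $(1+F'(y))dy=\chi(t)dt$, then gives
\begin{equation}\label{bilip}
c\,\|F-\tilde F\|_{L^2(1,2)}\le\|\al^*-\tilde\al^*\|\le C\,\|F-\tilde F\|_{L^2(0,3)} .
\end{equation}
Let $\cG:=\sigma(X_t:2\le t\le3)$ and $\Omega_\ell:=\{\sup_{t\le2}|S_t|\le\ell\}$.

\begin{lem}\label{lem-ball}
For each $\ell\ge1$ there are $c_\ell,C_\ell>0$ such that, for every $\cG$-measurable $\HH$-valued $\beta$ and every $r>0$,
\[
\PP\big(\|\al^*-\beta\|\le r,\ \Omega_\ell\big)\le C_\ell\,2^{-c_\ell r^{-2/5}} .
\]
\end{lem}

\begin{proof}
{\bf Step 1.} Let $I:=[\frac54,\frac74]$. We show that, for every deterministic $g\in L^2(I)$,
\begin{equation}\label{ballF}
\PP\big(\|F-g\|_{L^2(I)}\le r,\ \sup\nolimits_I|S|\le\ell\big)\le C_\ell\,2^{-c_\ell r^{-2/5}} .
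\end{equation}
Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$. For $N\ge1$ put $h:=\frac1{2N}$ and $t_j:=\frac54+jh$. For $0\le j<N$, let $\varphi_j(y):=h^{-1}\varphi((y-t_j)/h)$ and
\[
U_j:=\int F\varphi_j''dy=\int F''\varphi_jdy,\qquad u_j:=\int g\varphi_j''dy,\qquad \omega_j:=\sup_{t_j\le y\le t_{j+1}}|S_y-S_{t_j}| .
\]
By Lemma \ref{lem-F}, $U_j$ is $\cF_{t_{j+1}}$-measurable. By \eqref{F2} and Taylor's formula, for $y\in[t_j,t_{j+1}]$,
\[
\big|F''(y)-F''(t_j)-q_j(S_y-S_{t_j})\big|\le C(h+\omega_j^2),\qquad q_j:=\frac{\rho(t_j)^2r_1(t_j)}{\cosh^2S_{t_j}} .
\]
Here $q_j$ is $\cF_{t_j}$-measurable, and $q_j\ge c_\ell$ on $\{|S_{t_j}|\le\ell\}$. Integration against $\varphi_j$ gives
\[
\big|U_j-q_j\sqrt h\,\xi_j\big|\le C(h+\omega_j^2).
\]
The variable $\xi_j$ is centered normal with variance $\int_0^1(\int_u^1\varphi)^2du>0$. The pair $(\xi_j,\omega_j)$ is independent of $\cF_{t_j}$, and $\E[\omega_j^2]\le4h$. For $\delta>0$ consider
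\[
E_j:=\big\{|U_j-u_j|\le\delta\sqrt h,\ |S_{t_j}|\le\ell\big\}\in\cF_{t_{j+1}} .
\]
On $E_j$, either $|q_j\xi_j-u_j/\sqrt h|\le2\delta$ or $C(h+\omega_j^2)>\delta\sqrt h$. Therefore
\[
\PP(E_j|\cF_{t_j})\le C_\ell\,\delta+C\sqrt h/\delta\le\tfrac1{16},
\]
once we fix $\delta=\delta_\ell$ small and take $N\ge N_\ell$. By successive conditioning and a union bound, the probability that at least $N/2$ of the $E_j$ occur is at most $2^N16^{-N/2}=2^{-N}$.

Now work on the event in \eqref{ballF}. The $\varphi_j$ have disjoint supports and $\int|\varphi_j''|^2=Ch^{-5}$, so
\[
\sum_j|U_j-u_j|^2\le Ch^{-5}r^2 .
\]
If fewer than $N/2$ of the $E_j$ occur, this sum exceeds $\delta^2hN/2=\delta^2/4$. That is impossible for $N=\lfloor c_\ell r^{-2/5}\rfloor$ with $c_\ell$ small. This proves \eqref{ballF} for small $r$. Increasing $C_\ell$ covers the other $r$.

{\bf Step 2.} Condition on $\cG$, so that $\beta$ is fixed. If some path satisfies $\|\al^*-\beta\|\le r$, let $g$ be its function $F$. By \eqref{bilip}, every such path satisfies $\|F-g\|_{L^2(I)}\le Cr$. The event in \eqref{ballF} depends only on $S_{[0,7/4]}$. With $p_t$ the heat kernel, the conditional law of $S_{[0,7/4]}$ has density
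\[
p_{1/4}(S_2-S_{7/4})/p_2(S_2)\le\sqrt8\,e^{S_2^2/4}
\]
with respect to Wiener measure. Since $|S_2|\le\ell$ on $\Omega_\ell$, the lemma follows from \eqref{ballF}.
\end{proof}

\begin{thm}\label{thm-finite}
In Example \ref{eg}, let $\al^0\in\cA_0$ satisfy $\al^0|_{[2,3]}=\Psi(\zeta,X_{[2,3]})$, where $\zeta$ is a random vector in some $\R^q$ and $\Psi$ is a measurable $\HH$-valued map. Assume that, almost surely, $\Psi(\cdot,X_{[2,3]})$ is H\"older continuous on each bounded set. Then $\|\al^0-\al^*\|>0$ a.s., and $v(\al^0)\le\underline v(\al^0)<V_0$.
\end{thm}

\begin{proof}
For integers $i,j\ge1$, let $E_{ij}$ be the event that $|\zeta|\le i$ and that $\Psi(\cdot,X_{[2,3]})$ is H\"older continuous on $\{|z|\le i\}$ with exponent $1/j$ and constant $j$. The union of these events has probability one. For $r\le1$, the ball $\{|z|\le i\}$ has an $(r/j)^j$-net with at most $C_{ij}r^{-jq}$ points. On $E_{ij}$, the control $\al^0$ is within $r$ of $\Psi(z,X_{[2,3]})$ for some $z$ in this net. Lemma \ref{lem-ball} gives
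\[
\PP\big(\|\al^0-\al^*\|=0,\ E_{ij}\cap\Omega_\ell\big)\le C_{ij}r^{-jq}\,C_\ell2^{-c_\ell r^{-2/5}} .
\]
Let $r\to0$, take the union over $i,j,\ell$, and apply \eqref{gap1}.
\end{proof}

\begin{rem}
(i) The theorem covers the controls $\al^0_t=\phi(t,\Theta_t)$, where $\Theta$ solves a finite dimensional SDE $d\Theta_t=\mu(t,\Theta_t)dt+\Sigma(t,\Theta_t)dX_t$. Here $\mu,\Sigma$ are Lipschitz with linear growth and $\phi$ is locally H\"older, all in the state variable and uniformly in $t$. Indeed, the flow started at time $2$ is locally H\"older continuous in its initial point, by Kolmogorov's criterion, so we may take $\zeta=\Theta_2$. The components of $\Theta$ may include $X$, promised utilities, multipliers and Girsanov densities.

\noindent(ii) Suppose instead that $\Psi$ is merely measurable, $\zeta$ is $\cF_2$-measurable and $\al^0$ is optimal. The increments of $X$ after time $2$ are independent of $\cF_2$, so $\al^*$ is a.s.\ a function of $(\zeta,X_2)$. By Theorem \ref{thm-recall}, so is $S_{3/2}$. Then $(\zeta,X_2)$ cannot have a Lebesgue density conditionally on $S_{3/2}$, since uncountably many level sets of that function would have positive measure.
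\end{rem}

\begin{thm}\label{thm-bits}
In Example \ref{eg}, for all $M\ge1$,
\[
cM^{-5}\le V_0-\sup_{\al^0\in\cA_0^{2,M}}\underline v(\al^0)\le V_0-\sup_{\al^0\in\cA_0^{2,M}}v(\al^0)\le CM^{-5} .
\]
\end{thm}

\begin{proof}
{\bf Step 1.} On $[2,3]$, a control $\al^0\in\cA_0^{2,M}$ always coincides with one of $2^M$ $\cG$-measurable elements of $\HH$. Apply Lemma \ref{lem-ball} with $\ell=1$ and $r=\delta M^{-5/2}$. For $\delta$ small, independently of $M$,
\[
\PP\big(\|\al^0-\al^*\|\le r,\ \Omega_1\big)\le C_12^{M-c_1\delta^{-2/5}M}\le\tfrac12\PP(\Omega_1).
\]
Hence $\E\|\al^0-\al^*\|^2\ge\frac12\PP(\Omega_1)\delta^2M^{-5}$, and \eqref{gap1} gives the first inequality. The second follows from \eqref{v}.

{\bf Step 2.} For functions on $[0,3]$ define
\[
[u]:=\sup_{0<h\le1}h^{-1/2}\|u(\cdot+h)-u\|_{L^2(0,3-h)},\qquad \|u\|_*:=\|u\|_{C^2}+[u''] .
\]
We use two known facts. First, Brownian paths belong to the Besov space $B^{1/2}_{2,\infty}$, by a theorem of Ciesielski (see \cite{HV}). So $[S]<\infty$ a.s., and $[S]$ is square integrable by Fernique's theorem. Second, the entropy numbers of the embedding $B^{5/2}_{2,\infty}(0,3)\to L^2(0,3)$ are $O(j^{-5/2})$, see \cite[Section 3.3]{ET}. So $\{\|u\|_*\le1\}$ can be covered by $2^j$ balls of $L^2(0,3)$ with radius $Cj^{-5/2}$.

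By Lemma \ref{lem-F}, $\lambda:=\lceil\|F\|_*\rceil\le C(1+[S])$. We may assume $M\ge3$, and we set $j:=\lfloor(M-1)/2\rfloor$. If $\lambda\le2^j$, let $\zeta$ record $\lambda$ and the first ball of the cover that contains $F/\lambda$. Otherwise let $\zeta$ be a blank symbol. Then $\zeta$ is a function of $S_{[1,2]}$ with at most $4^j+1\le2^M$ values.

For each value, fix one path that produces it. Let $\al^0$ be the control $\al^*$ of the path fixed for $\zeta$. Then $\al^0\in\cA_0^S\cap\cA_0^{2,M}$ and, by \eqref{bilip},
\[
\E\|\al^0-\al^*\|^2\le Cj^{-5}\E[\lambda^2]+C\,\PP(\lambda>2^j)\le CM^{-5} .
\]
We conclude by \eqref{gap2}.
\end{proof}

\section{Upper bounds on the memory: the general case}\label{sect-upper}

We return to an arbitrary game as in Section \ref{sect-game}. Put $C_0:=1+\max_i(\|g_i\|_\infty+T\|f_i\|_\infty)$. Part (i) below is the promised utility argument of \cite{SS,APS}, in a form suited to the comparison.

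\begin{thm}\label{thm-upper}
Let Assumption \ref{assum} hold, and let $\tau\in(0,T)$, $0<\e\le\frac12$ and $\al^0\in\cA_0$. The following hold with a constant $C$ that depends only on $n$ and $C_0$.

\noindent(i) For each $\al\in\cE_\e(\al^0)$ there are $\tilde\al^0\in\cA_0^{\tau,M}$, with $M\le C\log\frac1\e$, and $\tilde\al\in\cE_{2\e}(\tilde\al^0)$ such that $J_0(\tilde\al^0,\tilde\al)\ge J_0(\al^0,\al)-\e$.

\noindent(ii) There is $\tilde\al^0\in\cA_0^{\tau,M}$, with $M\le C\e^{-(2n+1)}$, such that $v(\tilde\al^0)\ge v_\e(\al^0)-\e$.

\noindent(iii) If $n=1$, then (ii) holds with $M\le C\log\frac1\e$.
\end{thm}

\begin{proof}
{\bf Step 1.} Let $\cB_i$ be the set of Player $i$'s controls on $[\tau,T]$ that are progressively measurable for the filtration of $X-X_\tau$. It is separable under the metric $\E\int_\tau^T(|\beta_t-\beta_t'|\wedge1)dt$. A control $\al^i$ consists of its restriction to $[0,\tau)$ and an $\cF_\tau$-measurable continuation $\al^{i,\omega}\in\cB_i$. For $x\in\R^d$ and $\hat\beta\in\prod_i\cB_i$, collect the utilities and best response values of the game started at $(\tau,x)$ in the vector
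\[
{\bf J}(x,\hat\beta):=(J^\tau_0,\dots,J^\tau_n,\bar J^\tau_1,\dots,\bar J^\tau_n)(x,\hat\beta)\in[-C_0,C_0]^{2n+1} .
\]
By Assumption \ref{assum} and the Girsanov formula, each $J_i^\tau$ is uniformly continuous. Hence so is ${\bf J}$. Moreover,
\begin{equation}\label{DPP}
\begin{aligned}
J_i(\hat\al)&=\E^{\hat\al}\Big[\int_0^\tau f_i\,dt+J_i^\tau(X_\tau,\hat\al^\omega)\Big],\\
\bar J_i(\hat\al)&=\sup_{\al^i}\E^{\hat\al}\Big[\int_0^\tau f_i\,dt+\bar J_i^\tau(X_\tau,\hat\al^\omega)\Big].
\end{aligned}
\end{equation}
The first line follows by conditioning, and it gives ``$\le$'' in the second. For ``$\ge$'', let Player $i$ use the first nearly optimal continuation in a countable dense subset of $\cB_i$. We use \eqref{DPP} in the following form.
\begin{itemize}
\item[$(*)$] Suppose two profiles agree before $\tau$, and their vectors ${\bf J}(X_\tau,\hat\al^\omega)$ differ a.s.\ by at most $\delta$ in each coordinate. Then their values of each $J_i$ and $\bar J_i$ differ by at most $\delta$.
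\end{itemize}

Fix $\eta\in(0,1)$. Partition $\R^d$ and each $\cB_i$ into countably many Borel cells, so that each coordinate of ${\bf J}$ oscillates by at most $\eta$ on every product of cells. Mark one point in each cell, and write $z^\circ$ for the marked point in the cell of $z$. Also partition $[-C_0,C_0]^{2n+1}$ into $K\le(C/\eta)^{2n+1}$ boxes of side at most $\eta$. All selections below are made from countable sets, so they are measurable.

{\bf Step 2.} We prove (i), with $\eta=\e/12$. Label a marked pair $(x,\hat\beta)$ by the box that contains ${\bf J}(x,\hat\beta)$. For each marked $x$ and each label occurring with it, fix one marked $\hat\beta$ with that label. Let $\zeta$ be the label of $(X_\tau^\circ,(\hat\al^\omega)^\circ)$. Keep $\hat\al$ before $\tau$, and continue with the profile fixed for $(X_\tau^\circ,\zeta)$. This takes $\lceil\log_2K\rceil$ bits, and $(*)$ with $\delta=3\eta$ gives (i).

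{\bf Step 3.} We prove (ii), with the same $\eta$. Label a marked pair $(x,\beta^0)$ by the \emph{set} of boxes hit by ${\bf J}(x,\beta^0,\beta)$ as $\beta$ runs over the followers' marked profiles. There are at most $2^K$ labels. Let $\zeta$ be the label of $(X_\tau^\circ,(\al^{0,\omega})^\circ)$. Let $\tilde\al^0$ follow $\al^0$ before $\tau$, and continue with a marked $\beta^0$ that is fixed for $(X_\tau^\circ,\zeta)$ and has label $\zeta$ there. Then $\tilde\al^0\in\cA_0^{\tau,K}$.

Take any $\tilde\al\in\cE_{\e/2}(\tilde\al^0)$. Since the labels agree, there is a first marked $\beta$ such that
\[
{\bf J}\big(X_\tau^\circ,(\al^{0,\omega})^\circ,\beta\big)\quad\mbox{and}\quad{\bf J}\big(X_\tau^\circ,\tilde\al^{0,\omega},(\tilde\al^\omega)^\circ\big)
\]
lie in the same box. Let $\al$ follow $\tilde\al$ before $\tau$ and this $\beta$ afterwards. By $(*)$ with $\delta=3\eta$, we have $\al\in\cE_\e(\al^0)$ and
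\[
J_0(\tilde\al^0,\tilde\al)\ge J_0(\al^0,\al)-3\eta\ge v_\e(\al^0)-\e .
\]
Thus $v(\tilde\al^0)\ge v_{\e/2}(\tilde\al^0)\ge v_\e(\al^0)-\e$.

{\bf Step 4.} Let $n=1$ and $\lambda:=2C_0/\e$. Now $\bar J_1$ depends on $\al^0$ alone, so
\[
w(\al^0):=\inf_{\al^1}\big[J_0+\lambda(\bar J_1-J_1)\big]=\lambda\big[\bar J_1(\al^0)+u(\al^0)\big],\qquad u(\al^0):=\inf_{\al^1}\big[\lambda^{-1}J_0-J_1\big].
\]
The first bracket is at least $J_0$ on $\cE_\e(\al^0)$ and at least $C_0$ elsewhere. Hence $w\ge v_\e$. Also $v_\delta\ge w-\lambda\delta$ for all $\delta>0$, hence $v\ge w$.

The function $u$ satisfies the analogue of the second line of \eqref{DPP}, with an infimum, running term $\lambda^{-1}f_0-f_1$ and continuation value $u^\tau:=\inf_{\beta^1}[\lambda^{-1}J_0^\tau-J_1^\tau]$. The latter is bounded by $2C_0$ and oscillates by at most $2\eta$ on products of cells. Label a marked pair $(x,\beta^0)$ by $(\lfloor\bar J_1^\tau/\eta\rfloor,\lfloor u^\tau/\eta\rfloor)$, and construct $\tilde\al^0$ as in Step 3. There are at most $(C/\eta)^2$ labels. Passing from $\al^0$ to $\tilde\al^0$ changes $\bar J_1$ by at most $3\eta$ and $u$ by at most $5\eta$. With $\eta:=\e/(8\lambda)$,
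\[
v(\tilde\al^0)\ge w(\tilde\al^0)\ge w(\al^0)-\e\ge v_\e(\al^0)-\e .\qedhere
\]
\end{proof}

Let $M_\tau(\e)$ be the smallest $M\ge1$ such that $\sup\{v(\al^0):\al^0\in\cA_0^{\tau,M}\}\ge V_\e-\e$.

\begin{cor}\label{cor}
Let $0<\e\le\frac12$. Under Assumption \ref{assum}, $M_\tau(\e)\le C\e^{-(2n+1)}$, and $M_\tau(\e)\le C\log\frac1\e$ when $n=1$. In Example \ref{eg}, $M_2(\e)\ge c\,\e^{-1/10}$.
\end{cor}

\begin{proof}
The upper bounds follow from Theorem \ref{thm-upper}. In the example, Theorems \ref{thm-bits} and \ref{thm-solution} give $cM_2(\e)^{-5}\le V_0-V_\e+\e\le C\sqrt\e$.
\end{proof}

\begin{rem}
The exponent in Theorem \ref{thm-bits} is exact, but we have not determined the worst case exponent of $M_\tau(\e)$ over all games with $n$ followers. The upper bounds concern one date, not all dates simultaneously. Finally, our construction uses the independence of $W$ and $S$, and we do not know whether a similar example exists with a one dimensional state.
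\end{rem}

\end{document}
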